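# Distributed Hypothesis Testing: Zero-Rate Cooperation without Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor sends a message to two detectors, and the first detector sends a message to the second. The observations are memoryless, with law $P$ or $\bar P$ on finite alphabets. The optimal zero-rate error exponents are known under positivity assumptions. We determine them for every $\bar P$, under both coherent and concurrent detection, whenever $P$ is not *rigid*. Here rigid means that there are three nonconstant features, one per terminal, each determined by the other two. For binary sources we determine them for all $P$ and $\bar P$. Each detector attains Han's exponent if its null law is absolutely continuous with respect to its alternative, and an infinite exponent otherwise. We do not settle general rigid sources, but we prove that the same formula holds for all sources if and only if corner-free sets in powers of finite groups are exponentially sparse. For fixed message alphabets, under connectivity and support assumptions, the second detector's best exponent is either Han's or infinite, and a finite criterion involving the alphabet sizes decides which.

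## I. Introduction

Hypothesis testing under communication constraints was introduced by Ahlswede and Csiszár [1]. Han [2] proposed a one-bit scheme in which each terminal reports whether its observation is typical. Shalaby and Papamarcou [3] proved that no zero-rate scheme does better when the alternative law is strictly positive. Escamilla, Wigger and Zaidi [4] extended this theory to two cooperating detectors, assuming $\bar P_{XY_1Y_2}>0$ and $P_{XY_1}>0$.

These converses enlarge the acceptance region by altering $o(n)$ symbols. When $\bar P$ has zeros, one altered symbol can turn an impossible observation into a possible one, and the argument fails. The conclusion can fail too, for example when the supports are disjoint [3], [5]. We know of no published converse that covers general $P\ll\bar P$.

We give the exact zero-rate region of the system in [4] for non-rigid $P$ and for all binary sources (Theorem 1). A pair of terminals is never rigid, so the remaining difficulty is caused by cooperation. It is equivalent to an extremal problem that includes exponential bounds for corner-free subsets of $\mathbb F_2^n\times\mathbb F_2^n$ (Theorem 2). We then turn to fixed alphabets and sources whose supports are connected but need not be nested (Theorem 3). In contrast with [4], the exponent can jump from zero to infinity at an arbitrarily large alphabet size.

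The closest mathematical work concerns *same-set hitting* [6], [7] and three-wise correlations [8]. It treats events whose probability is constant or decays slowly. A zero-rate converse must handle probability $e^{-o(n)}$.

Our main step shows that, on a suitable linear-size set of positions, an averaged indicator of such an event is exponentially close to a short sum of simple products. A rank argument then produces one observation of a new joint type, and random permutations turn one observation into many.

Several ingredients are borrowed. The spectral smoothing follows Mossel [9], and merging letters along connected components appears in the work on constraint satisfaction leading to [8]. The rank argument is that of Haemers [10] and Blokhuis [11]. Lemma 6 is an elementary XOR lemma; see [12] for a broader theory. The binary case uses the cap-set theorem [13].

### A. Paper Organization

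Section II states the model. Sections III and IV present the results for zero rates and for fixed alphabets, and Section V concludes. The converses are proved in the appendices.

### B. Notation

Logarithms are natural. The terminals are numbered $0,1,2$. Elements of $\mathcal Z=\mathcal X\times\mathcal Y_1\times\mathcal Y_2$ are *cells*, and sequences of cells are *words*.

A *box* is a set $A_0\times A_1\times A_2\subseteq\mathcal X^n\times\mathcal Y_1^n\times\mathcal Y_2^n$. Fixing the cells at some positions leaves a box on the other positions, called a *section*. Boxes $B_n$, given for infinitely many $n$, are *$\nu$-large* if $\nu^{\otimes n}(B_n)\ge e^{-o(n)}$.

A *trade* is a real vector on $\mathcal Z$ whose three single-terminal marginals vanish. The trades supported on a given set have an integer basis.

## II. Formal Problem Statement

We use the model of [4]. The triples $(X_t,Y_{1,t},Y_{2,t})$ are i.i.d. with law $P$ under $\mathcal H=0$ and law $\bar P$ under $\mathcal H=1$. The Sensor sends $M_1=\phi_1(X^n)$ to both detectors, and Detector 1 sends $M_2=\phi_2(M_1,Y_1^n)$ to Detector 2. Message $M_i$ takes at most $\mathsf W_i$ values. The decisions are
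$$\hat{\mathcal H}_1=\psi_1(M_1,Y_1^n),\qquad \hat{\mathcal H}_2=\psi_2(M_1,M_2,Y_2^n).$$

Detector 2 has null hypothesis $0$. Detector 1 has null hypothesis $0$ under *coherent* detection and $1$ under *concurrent* detection. Let $\alpha_{i,n}$ and $\beta_{i,n}$ be the error probabilities of Detector $i$ under its null and its alternative. A nonnegative pair $(\theta_1,\theta_2)$ is achievable if
$$\alpha_{i,n}\to0,\qquad \liminf_{n\to\infty}-\tfrac1n\log\beta_{i,n}\ge\theta_i,\qquad i=1,2.$$
The closure of the set of achievable pairs is $\mathcal E(0,0)$ when $\log\mathsf W_i=o(n)$, and $\mathcal E_0(\mathsf W_1,\mathsf W_2)$ when the sizes are fixed.

Han's exponent is
$$E(P\|Q)=\min_\nu D(\nu\|Q), \tag{1}$$
where $\nu$ ranges over the laws with the same single-terminal marginals as $P$. Put
$$\Theta(P\|Q)=\begin{cases}E(P\|Q),&P\ll Q,\\ \infty,&\text{otherwise.}\end{cases}$$
The same definitions apply to two terminals.

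**Definition 1.** A law is *rigid* if, under it, there are nonconstant random variables $v_0(X)$, $v_1(Y_1)$, $v_2(Y_2)$, each almost surely a function of the other two.

**Definition 2.** A terminal is *connected* under a law if the bipartite support graph between its observation and the pair of other observations is connected, ignoring values of probability zero.

One connected terminal suffices for non-rigidity. For instance, $P$ is not rigid if some value of $Y_2$, such as an erasure, is possible whatever $(X,Y_1)$ is. A nontrivial common observation, or a parity constraint involving all three terminals, makes a law rigid.

## III. Results for Zero Rates

### A. Non-Rigid Sources and Binary Sources

**Theorem 1.** Assume that $P$ is not rigid, or that all three alphabets are binary. Let $\bar P$ be arbitrary. Then $\mathcal E(0,0)$ is the set of nonnegative pairs satisfying
$$\theta_2\le\Theta(P\|\bar P),\qquad
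\theta_1\le\begin{cases}\Theta(P_{XY_1}\|\bar P_{XY_1})&\text{(coherent detection)},\\ \Theta(\bar P_{XY_1}\|P_{XY_1})&\text{(concurrent detection).}\end{cases}\tag{2}$$

*Proof.* Zero-rate messages can be concatenated, so the detectors can be served separately. The typicality scheme of [2], [4] achieves (1) without any support assumption. Suppose that a detector's null law charges a tuple that its alternative does not. The terminals then forward their first $\lceil\sqrt n\rceil$ samples, and the detector accepts its null exactly when that tuple occurs. This gives $\alpha_{i,n}\to0$ and $\beta_{i,n}=0$.

For the converse, Appendices A–C prove the following for non-rigid or binary $P\ll Q$: all $P$-large boxes satisfy
$$Q^{\otimes n}(B_n)\ge e^{-nE(P\|Q)-o(n)}. \tag{3}$$
The acceptance region of Detector 2 is a union of at most $\mathsf W_1\mathsf W_2$ boxes. One of them has null probability at least $(1-\alpha_{2,n})/(\mathsf W_1\mathsf W_2)$, so (3) bounds $\theta_2$. For Detector 1, apply (3) with $Y_2$ replaced by a constant. The resulting null law is never rigid. ∎

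**Remark 1.** The converse needs only $1-\alpha_{i,n}\ge e^{-o(n)}$. It also covers interactive protocols with $o(n)$ bits, because each transcript defines a box.

**Remark 2.** Under the assumptions of Theorem 1, suppose that both bounds in (2) are finite. Then (2) also equals $\mathcal E_0(\mathsf W_1,\mathsf W_2)$ for $\mathsf W_1\ge3$ and $\mathsf W_2\ge2$, by the schemes of [4]. For coherent detection, $\mathsf W_1=2$ suffices.

**Example 1.** Under $P$, one uniformly chosen terminal observes $1$ and the others observe $0$. Let $\bar P$ be the equal mixture of $P$ and the law in which all terminals observe the same Bernoulli$(1/3)$ bit. A centralized detector attains the exponent $\log2$. The marginals agree and $P\ll\bar P$, so Theorem 1 gives $\theta_2=0$ for every zero-rate scheme.

### B. General Rigid Sources

Let $G$ be a finite group, and let $\sigma,\tau\in G$ not both be the identity. For $a\in G^n$ and $I\subseteq[n]$, let $\sigma^Ia$ be obtained by multiplying the entries in $I$ on the left by $\sigma$. A *corner* is a triple $(a,\sigma^Ia,\tau^Ia)$ with $I\ne\emptyset$.

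**Theorem 2.** The following statements are equivalent.

1. Formula (2) holds for all finite alphabets and all $P,\bar P$.
2. For every $(G,\sigma,\tau)$ there is $c>0$ such that, for all $n$, every corner-free subset of $G^n$ has density at most $e^{-cn}$.

If the second statement fails, then the first fails already with one bit of cooperation.

*Proof.* Suppose that the second statement fails for $(G,\sigma,\tau)$. Products of corner-free sets are corner-free, so Fekete's lemma gives corner-free sets $A_n$ of density $e^{-o(n)}$ for all $n$. By random covering, $e^{o(n)}$ right translates of $A_n$ cover $G^n$. Each translate is corner-free.

Let $a$ be uniform on $G$. Let $P$ be the law of $(a,a,a)$, and let $\bar P$ be its equal mixture with the law of $(a,\sigma a,\tau a)$. Then $\Theta(P\|\bar P)=0$. The Sensor names a translate containing $X^n$, and Detector 1 reports whether it contains $Y_1^n$. Detector 2 accepts if it contains both $Y_1^n$ and $Y_2^n$. This gives $\alpha_{2,n}=0$ and $\beta_{2,n}\le2^{-n}$, which violates (2).

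The other implication is proved in Appendix C. ∎

For $G=\mathbb F_2^2$ with $\sigma,\tau$ a basis, these are the usual corners, for which [14] gives a density bound $\exp(-n^{\Omega(1)})$. For $G=\mathbb F_p$ with $p$ odd and $(\sigma,\tau)=(1,2)$, they are the progressions with difference in $\{0,1\}^n$, for which [8] gives $(\log\log\log n)^{-\Omega(1)}$. We know of no exponential bound in either case.

## IV. Results for Fixed Communication Alphabets

When $P\not\ll\bar P$, the scheme of Theorem 1 uses growing messages. We now ask when fixed alphabets suffice for an infinite exponent.

A word is *full* if each terminal sees every letter of its alphabet. Each terminal can then order its alphabet by first appearance. A *first-occurrence rule* is a triple $(\phi_1,\phi_2,\psi_2)$ that uses each observation only through this ordering. It *separates* if it outputs $0$ on every full word over $\operatorname{supp}P$ and $1$ on every full word over $\operatorname{supp}\bar P$.

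Only the order in which cells first appear matters, so it suffices to check words of length $|\mathcal Z|$. The existence of a separating rule is therefore a finite question.

**Theorem 3.** Let $\mathsf W_1,\mathsf W_2\ge2$. Assume that every letter has positive probability under $P$ and that $E(P\|\bar P)<\infty$. Let $P^*$ be the minimizer in (1) for $Q=\bar P$. Assume that all three terminals are connected under both $P$ and $P^*$. Then the supremum of $\theta_2$ over $\mathcal E_0(\mathsf W_1,\mathsf W_2)$ is infinite if a separating first-occurrence rule with these alphabet sizes exists. Otherwise it equals $E(P\|\bar P)$.

*Proof.* The typicality scheme achieves $E(P\|\bar P)$. Given a separating rule, the terminals append to their observations the components of a fixed word listing $\operatorname{supp}P^*$, and then apply the rule. Under $\bar P$ the extended word is a full word over $\operatorname{supp}\bar P$, so $\beta_{2,n}=0$. Under $P$ the original word is full with probability tending to one, and the suffix then changes no ordering. The converse is proved in Appendix D. ∎

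**Example 2.** Let $q\ge4$, let $X$ be uniform on $\mathbb Z_q$, and let $Y_2$ be constant. Independently of $X$, let $Y_1-X$ be uniform on $\{0,1\}$ under $P$ and on its complement under $\bar P$. Theorem 3 applies, with $P^*=\bar P$ and $E(P\|\bar P)=0$.

If $\mathsf W_1\ge q$, sending the first letter gives a separating rule. If $\mathsf W_1<q$, two cyclic orderings, starting at some $x\ne x'$, receive the same message. Choose $y$ with $y-x\in\{0,1\}$ and $y-x'\notin\{0,1\}$. The words $(x+i,y+i)_{i=0}^{q-1}$ and $(x'+i,y+i)_{i=0}^{q-1}$ lead to the same decision. Thus the exponent is $0$ for $\mathsf W_1<q$ and infinite for $\mathsf W_1\ge q$.

## V. Summary and Conclusion

For non-rigid sources and for binary sources, absolute continuity replaces positivity in the zero-rate problem with cooperating detectors. For general rigid sources the problem remains open, and validity of the same formula is equivalent to an exponential corner theorem. With fixed alphabets, under the assumptions of Theorem 3, Detector 2 needs only typicality tests or first-occurrence rules.

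## Appendix A. From One Word to Many

Fix $P\ll Q$ and discard letters of $P$-probability zero. Let $\mathcal L$ be the polytope of laws $\nu\ll Q$ with the marginals of $P$, and let $\mathcal S$ be the union of their supports.

For $\nu\in\mathcal L$ and $\varphi:\mathcal S\to\mathbb R$, call $(\nu,\varphi)$ *mobile* if there is $\kappa>0$ with the following property. In every $\nu$-large sequence, every box of sufficiently large length contains a word over $\mathcal S$ whose type $T$ satisfies $\langle\varphi,T-\nu\rangle\ge\kappa$.

**Lemma 4.** Inequality (3) holds if every $\nu\in\mathcal L$ with $P\ll\nu$ satisfies both of the following.

- (a) If $\operatorname{supp}\nu\ne\mathcal S$, then $(\nu,\mathbf 1_{\mathcal S\setminus\operatorname{supp}\nu})$ is mobile.
- (b) If $\operatorname{supp}\nu=\mathcal S$ and $\varphi$ is not orthogonal to all trades on $\mathcal S$, then $(\nu,\varphi)$ is mobile.

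*Proof.* Let $B_n$ be $P$-large. Let $\mathcal D$ be the set of $\nu\in\mathcal L$ for which, along some subsequence, $B_n$ contains a fraction $e^{-o(n)}$ of the class of a type $T_n\to\nu$ supported on $\mathcal S$. A diagonal argument shows that $\mathcal D$ is closed. It contains $P$, because there are polynomially many types.

*Step 1: moving inside $\mathcal D$.* Let $\nu\in\mathcal D$, let $(\nu,\varphi)$ be mobile, and let $0<\lambda<1$. We claim that $\mathcal D$ meets the compact set
$$\mathcal K=\{(1-\lambda)\nu+\lambda\nu':\ \nu'\in\mathcal L,\ \langle\varphi,\nu'-\nu\rangle\ge\kappa\}.$$
Suppose not. Then, for some $\eta>0$ and all large $n$, the box $B_n$ contains at most a fraction $e^{-\eta n}$ of each type class over $\mathcal S$ within distance $\eta$ of $\mathcal K$. Call these types forbidden.

Pass to the subsequence that witnesses $\nu\in\mathcal D$. Restrict each side of $B_n$ to the corresponding marginal type of $T_n$. Intersect $k$ copies of this box whose positions have been permuted independently at random, where $k\eta\ge1+\log|\mathcal S|$.

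The intersection contains a word of forbidden type with probability at most $|\mathcal S|^ne^{-k\eta n}\le e^{-n}$. Its expected share of the class of $T_n$ is the $k$th power of the original share, hence $e^{-o(n)}$. Some realization $B_n'$ therefore has such a share and contains no word of forbidden type.

Put $m=\lfloor\lambda n\rfloor$. Choose $m$-types $T_n'\to\nu$ supported on $\operatorname{supp}\nu$, so that $mT_n'\le nT_n$ for large $n$. By averaging, some $m$-position section of $B_n'$, with its other cells in $\mathcal S$, contains a fraction $e^{-o(n)}$ of the class of $T_n'$. These sections are $\nu$-large.

Mobility gives words in them whose types $\nu_n'$ satisfy $\langle\varphi,\nu_n'-\nu\rangle\ge\kappa$. These types have the marginals of $T_n'$, so they accumulate in $\mathcal L$. The types of the complete words therefore accumulate in $\mathcal K$, a contradiction.

*Step 2: reaching the minimizer.* For $\gamma>0$, let $\nu$ minimize over $\mathcal D$ the convex function
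$$\Phi(\nu)=D(\nu\|Q)-\gamma\sum_{z\in\operatorname{supp}P}\log\nu(z).$$
Since $\Phi(P)<\infty$, we have $P\ll\nu$.

If $\operatorname{supp}\nu\neq\mathcal S$, then (a) and Step 1 give points of $\mathcal D$ with value at most $\Phi(\nu)+\kappa\lambda\log\lambda+O(\lambda)$. This is impossible for small $\lambda$. Thus $\operatorname{supp}\nu=\mathcal S$.

If $-\nabla\Phi(\nu)$ were not orthogonal to all trades on $\mathcal S$, then (b) and Step 1 would give a value at most $\Phi(\nu)-\kappa\lambda+O(\lambda^2)$. Hence $\nu$ minimizes $\Phi$ over all of $\mathcal L$.

Laws with support $\mathcal S$ are dense in $\mathcal L$. Letting $\gamma\to0$ therefore gives $\min_{\mathcal D}D(\cdot\|Q)=E(P\|Q)$. The method of types yields (3) along a subsequence. The argument applies to every subsequence, so (3) follows. ∎

## Appendix B. Non-Rigid Sources

Fix $\nu\in\mathcal L$ with $P\ll\nu$. Features that make $\nu$ rigid would make $P$ rigid, so $\nu$ is not rigid. We verify (a) and (b).

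### A. Reductions

Give each terminal a *view* $v_j$, a function of its letter, which is initially the identity. Let $V=(v_0(X),v_1(Y_1))$ and $V_2=v_2(Y_2)$. Let $U$ be the component containing the edge $(V,V_2)$ in their bipartite support graph under $\nu$. A *reduction* at terminal 2 replaces $V_2$ by $U$. Reductions at the other terminals are defined symmetrically.

After finitely many reductions, each view is a function of the other two. Since $\nu$ is not rigid, one of these *final views* is constant, and the other two determine each other.

For one reduction, define the operators
$$\Pi h=\mathbb E[h(V_2)\mid U],\qquad \mathsf Th=\mathbb E[h(V_2)\mid V].$$
The operator $\mathsf T$ is an isometry on the range of $\Pi$. It maps $\ker\Pi$ to functions orthogonal to all functions of $U$. Its norm on $\ker\Pi$ is at most some $\rho\in(0,1)$, since equality in $\|\mathsf Th\|_2\le\|h\|_2$ forces $h$ to be constant on components.

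A function $h$ of several positions has the orthogonal decomposition
$$h=\sum_Kh_K,\qquad h_K=\prod_{i\in K}(\mathrm{id}-\Pi_i)\prod_{i\notin K}\Pi_i\,h. \tag{4}$$
Outside $K$, the function $h_K$ depends only on $U$, and $\|h_K\|_\infty\le2^{|K|}\|h\|_\infty$. Applying $\mathsf T$ at all positions outside a set $J$ keeps these components orthogonal. It multiplies the $L^2$ norm of $h_K$ by at most $\rho^{|K\setminus J|}$.

### B. Approximation by Few Products

A *$\delta$-term* on $\mathcal Z^m$ is a product $f_0f_1f_2$, together with an exceptional set $D$ of at most $\delta m$ positions. Here $|f_j|\le1$, and $f_j$ depends only on the letters of terminal $j$ in $D$ and on its views outside $D$.

**Lemma 5.** Fix views obtained by reductions, and let $0<\delta<1$. There is $\varepsilon>0$ such that, for all $\nu$-large boxes $B_n$ and all large $n$, one can find $m\ge\varepsilon n$ positions and functions $F:\mathcal Z^m\to[0,1]$ and $F':\mathcal Z^m\to\mathbb R$ with these properties.

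1. If $F(\mathbf z)>0$, then $\mathbf z$ extends to a word of $B_n$ using cells of $\operatorname{supp}\nu$.
2. $\mathbb E_\nu F\ge e^{-o(n)}$.
3. $F'$ is a sum of at most $e^{\delta m}$ $\delta$-terms, and $\|F-F'\|_\infty\le e^{-m}$.

*Proof.* For the initial views take $F=F'=\mathbf 1_{B_n}$. We show that the statement survives a reduction at terminal 2. Small constants $\gamma$, $\lambda$, $\delta'$ will be chosen in this order, depending only on $\nu$ and $\delta$. Take $m,F,F'$ for the old views and the parameter $\delta'$.

Split each term according to the cells in its exceptional set. This leaves at most $(e|\mathcal Z|)^{\delta'm}$ terms of the form
$$\mathbf 1[\mathbf z_D=\mathbf d]\,f_0f_1h,$$
where $f_0,f_1,h$ depend only on the respective old views outside $D$.

Put each position in $J$ independently with probability $\lambda$. Sample $V$ at the other positions, and set
$$F_1(\mathbf z_J)=\mathbb E_\nu\big[F(\mathbf z_J,\mathbf Z_{J^c})\mid V_{J^c}\big].$$
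This function has property 1. With probability at least $\frac12\mathbb E_\nu F=e^{-o(n)}$, it also satisfies $\mathbb E_\nu F_1\ge\frac12\mathbb E_\nu F$.

Apply the same operation to a split term. The factors $f_0,f_1$ are merely restricted, because $V_{J^c}$ is fixed. The indicator becomes an indicator on $D\cap J$ times a number in $[0,1]$. The factor $h$ becomes $H=\mathbb E[h\mid V_{J^c}]$, a function bounded by one of the view $V_2$ on $J\setminus D$.

Decompose $H$ as in (4), and let $H^>$ be the sum of its components with $|K|>\gamma\lambda m$. Put $L=(1-\rho^2)/\lambda$, which exceeds one for small $\lambda$. Averaging over $J$ and $V_{J^c}$ gives
$$
\begin{aligned}
\mathbb E\|H^>\|_2^2
&\le L^{-\gamma\lambda m}\sum_K\|h_K\|_2^2\;\mathbb E\big[\rho^{2|K\setminus J|}L^{|K\cap J|}\big]\\
&=L^{-\gamma\lambda m}\sum_K\|h_K\|_2^2\,\big((1-\lambda)\rho^2+\lambda L\big)^{|K|}
\;\le\; L^{-\gamma\lambda m}.
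\end{aligned}\tag{5}
$$
Define $F_1'$ by deleting $H^>$ from every term.

Except with exponentially small probability, $\lambda m/2\le|J|\le2\lambda m$. Choose $\gamma\le\delta/8$ so small that
$$\sum_{i\le\gamma\lambda m}\binom{\lfloor2\lambda m\rfloor}{i}2^i\le e^{\delta\lambda m/8}.$$
This choice does not depend on $\lambda$. Once $\lambda$ is fixed, take $\delta'\log(e|\mathcal Z|)\le\delta\lambda/8$. A retained component $H_K$ is a sum of $2^{|K|}$ equal functions bounded by one. Thus $F_1'$ is a sum of at most $e^{\delta\lambda m/4}\le e^{\delta|J|}$ terms for the new views, each with at most $\delta|J|$ exceptional positions.

It remains to choose $\lambda<1/3$. Let $p$ be the least probability of a value of $V_2$. When $|J|\le2\lambda m$, we have $\|H^>\|_\infty\le p^{-\lambda m}\|H^>\|_2$. By (5), the expected total deletion error on this event is at most
$$\big(e\,p^{-1}L^{-\gamma/2}\big)^{\lambda m}\le e^{-4\lambda m}$$
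for small $\lambda$. By Markov's inequality, the deletion error exceeds $e^{-3\lambda m}$ with exponentially small probability. When it does not,
$$\|F_1-F_1'\|_\infty\le e^{-m}+e^{-3\lambda m}\le e^{-|J|}.$$
The excluded events have total probability $e^{-\Omega(n)}$. Hence some realization has all three properties. ∎

### C. Proof of Condition (a)

By symmetry, assume that the final view of terminal 2 is constant. Let $s_0\in\mathcal S\setminus\operatorname{supp}\nu$, and choose $\nu'\in\mathcal L$ with $\nu'(s_0)>0$.

Regard the cells as edges of a bipartite multigraph on $\mathcal X$ and $\mathcal Y_1$. Then $\nu'-\nu$ is a circulation, so $s_0$ lies on a cycle whose edges are alternately positive and negative. This gives cells $r_a\in\operatorname{supp}\nu$ and $s_a\in\mathcal S$, for $a\in\mathbb Z_\ell$, with
$$x(s_a)=x(r_a),\qquad y_1(s_a)=y_1(r_{a+1}). \tag{6}$$
Traversing the cycle twice if necessary, assume $\ell\ge2$.

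Let $\mu$ be the law of $r_a$ for uniform $a$. Write $\nu=\lambda\mu+(1-\lambda)\nu''$ with $0<\lambda<1$ and $\nu''$ a law. Apply Lemma 5 to the final views, with a small $\delta$. Sample the positions that follow $\nu''$, together with their cells. By averaging, we can fix them so that $k\ge\lambda m/2$ positions remain and $\mathbb E_\mu F\ge e^{-o(n)}$.

A fraction $e^{-o(n)}$ of the vectors $a\in\mathbb Z_\ell^k$ then satisfy $F(r_{a_1},\dots,r_{a_k})\ge e^{-o(n)}$. Keep those of the most common type, and greedily select a subset $A$ with pairwise Hamming distances greater than $\kappa_0k$. For a small constant $\kappa_0=\kappa_0(\ell)$ and large $n$,
$$|A|\ge(\ell-\tfrac12)^k. \tag{7}$$

For $b=a+\mathbf 1_I$, let the word $\mathbf z(a,b)$ have cell $s_{a_i}$ at each $i\in I$ and cell $r_{a_i}$ elsewhere. Define
$$M(a,b)=(-1)^{|I|}F(\mathbf z(a,b))$$
for these pairs, and $M(a,b)=0$ for all others. Define $M'$ in the same way from $F'$.

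Consider one term $f_0f_1f_2$ of $F'$. By (6), the factor $f_0$ depends only on $a$, and $f_1$ only on $b$. The factor $f_2$ depends only on the exceptional positions. Up to row and column scalings, the matrix of this term is therefore an arbitrary matrix on those positions, tensored with $\mathrm{id}-\mathrm{shift}$ at every other position. The latter matrix has rank $\ell-1$. Thus, for $\delta$ small in terms of $\ell$ and $\lambda$,
$$\operatorname{rank}M'\le(e\ell)^{\delta m}(\ell-1)^k<(\ell-\tfrac12)^k .$$
By (7), the restriction of $M'$ to $A\times A$ is singular.

Each row of $M-M'$ has absolute sum at most $(2/e)^m$, while the diagonal entries of $M$ on $A$ are at least $e^{-o(n)}$. If $M$ were diagonal on $A$, then $M'$ would be strictly diagonally dominant there, and hence nonsingular. So $F(\mathbf z(a,b))>0$ for some distinct $a,b\in A$.

Since $a$ and $b$ have the same type, each of the $\ell$ steps $j\to j+1$ occurs equally often. Consequently $s_0$ occurs at least $\kappa_0k/\ell$ times in $\mathbf z(a,b)$. By property 1, this word extends to a word of $B_n$ over $\mathcal S$. This proves (a), with $\kappa=\kappa_0\lambda\varepsilon/(2\ell)$. ∎

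### D. Proof of Condition (b)

For a function $\chi$ of modulus one on $\operatorname{supp}\nu$, let
$$b_n(\chi)=\max\Big|\mathbb E_\nu\Big[f_0(X^n)f_1(Y_1^n)f_2(Y_2^n)\prod_{i=1}^n\chi(Z_i)\Big]\Big|,$$
where the maximum is over complex functions with $|f_j|\le1$. This sequence is supermultiplicative, so $b(\chi)=\lim b_n(\chi)^{1/n}$ exists and $b_n(\chi)\le b(\chi)^n$.

**Lemma 6.** If $b(\chi)=1$, then $\chi$ is a product of three single-terminal functions of modulus one.

*Proof.* Define $b_n$ and $b$ for arbitrary views by allowing each $f_j$ to depend only on its view. Suppose that $b=1$ for the current views, and consider a reduction at terminal 2.

Let $t_u\le1$ be the norm of the bilinear form $\mathbb E[\chi\,f(V)h(V_2)\mid U=u]$ on the conditional $L^2$ spaces. Conditioning on $U^n$ gives $b_n\le(\mathbb E\,t_U)^n$, so every $t_u$ equals one. By equality in the Cauchy–Schwarz inequality, the maximizers satisfy $|f(V)|=|h(V_2)|$. Their moduli are thus constant on each component, and
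$$\chi=\chi'(V)\,\chi''(V_2),\qquad|\chi'|=|\chi''|=1. \tag{8}$$

Absorb $\chi''$ into $f_2$, and decompose $f_2$ as in (4). The components with $|K|>\delta n$ contribute at most $\rho^{\delta n}$ in total. For each other component, fix the cells in $K$. If $b'$ is the value of $\chi'$ for the reduced views, then
$$b_n\le\rho^{\delta n}+\sum_{i\le\delta n}\binom ni2^i\,(b')^{(1-\delta)n}.$$
If $b'<1$, the right-hand side decays exponentially for small $\delta$. Hence $b'=1$.

Continue until the final views are reached, removing one single-terminal factor at each step. By (8), the remaining factor is a function of the final views. All of these are determined by the letter of one terminal. ∎

Now let $\varphi$ be as in (b), centered so that $\mathbb E_\nu\varphi=0$. Choose an integer trade $\Delta$ on $\mathcal S$ with $\langle\varphi,\Delta\rangle\ne0$. A product of single-terminal functions satisfies $\prod_z\chi(z)^{\Delta(z)}=1$. By Lemma 6, $b(e^{it\varphi})<1$ for all but countably many real $t$. As a supremum of continuous functions, it is measurable in $t$. We can therefore choose
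$$0<\kappa<-\frac1\pi\int_{\mathbb R}\frac{\log b(e^{it\varphi})}{1+t^2}\,dt. \tag{9}$$

Suppose that, for infinitely many boxes of a $\nu$-large sequence, $\sum_i\varphi(z_i)\le\kappa n$ throughout $B_n\cap\mathcal S^n$. Then the entire function
$$g_n(\zeta)=\sum_{\mathbf z\in B_n\cap\mathcal S^n}\nu^{\otimes n}(\mathbf z)\,e^{\zeta(\sum_i\varphi(z_i)-\kappa n)}$$
is bounded by one on $\operatorname{Re}\zeta\ge0$, and $|g_n(it)|\le b(e^{it\varphi})^n$. The Poisson inequality for the half-plane gives
$$\frac1n\log g_n(1)\le\frac1\pi\int_{\mathbb R}\frac{\log b(e^{it\varphi})}{1+t^2}\,dt.$$
For every $\eta>0$, the event $\sum_i\varphi(Z_i)<-\eta n$ is exponentially unlikely. Hence $g_n(1)\ge e^{-\kappa n-o(n)}$, which contradicts (9). This proves (b). Lemma 4 now gives (3) for non-rigid $P$. ∎

## Appendix C. Binary Sources and the Proof of Theorem 2

A *circuit* is a nonzero integer trade of minimal support. Write it as $\Delta=\Delta^+-\Delta^-$, with each part of total mass $\ell$. Call it *realizable* if there is $\kappa_0>0$ such that $(\Delta^-/\ell)$-large boxes of sufficiently large length $m$ contain a word over $\operatorname{supp}\Delta$ with at least $\kappa_0m$ cells in $\operatorname{supp}\Delta^+$.

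**Lemma 7.** If all circuits on $\mathcal S$ are realizable, then (3) holds.

*Proof.* In both cases of Lemma 4, some $\nu'\in\mathcal L$ satisfies $\langle\varphi,\nu'-\nu\rangle>0$. Every trade is a nonnegative combination of circuits whose signs agree with its own. Hence some circuit $\Delta$ on $\mathcal S$ has $\langle\varphi,\Delta\rangle>0$ and $\operatorname{supp}\Delta^-\subseteq\operatorname{supp}\nu$.

Given $\nu$-large boxes, choose types $T_n\to\nu$ on $\operatorname{supp}\nu$ whose classes they fill to a fraction $e^{-o(n)}$. Restrict the boxes to the marginal types of $T_n$. Fix $\lambda>0$ with $2\lambda\Delta^-/\ell\le\nu$. As in Appendix A, there are sections on $m\sim\lambda n$ positions that contain a fraction $e^{-o(n)}$ of the class of $\Delta^-/\ell$.

Realizability gives a word in such a section. Its marginals are fixed, and every trade on $\operatorname{supp}\Delta$ is a multiple of $\Delta$. The complete word therefore has type $T_n+t\Delta/n$, with $t\ge\kappa_0m/\ell$. This proves mobility. ∎

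We use the following consequence of greedy selection twice. For every $c>0$ there is $\kappa_0>0$ such that a set of density $e^{-o(m)}$ in a power of a fixed alphabet has, for large $m$, a subset of density greater than $e^{-cm}$ with minimum distance at least $\kappa_0m$.

**Completion of the proof of Theorem 2.** List the cells of $\Delta^-$ and $\Delta^+$, with multiplicities, as $r_1,\dots,r_\ell$ and $s_1,\dots,s_\ell$. The marginals agree. After reordering, there are thus permutations $\sigma,\tau$, not both the identity, with
$$s_i=\big(x(r_i),\,y_1(r_{\sigma(i)}),\,y_2(r_{\tau(i)})\big).$$
Let $G$ be the symmetric group on $[\ell]$, and put $\pi(a)=r_{a(1)}$. The preimage under $\pi$ of a $(\Delta^-/\ell)$-large box has density $e^{-o(m)}$ in $G^m$.

Apply the assumed corner bound to a subset of large minimum distance. It gives a corner with $|I|\ge\kappa_0m$. Take the $x$-component of $\pi(a)$, the $y_1$-component of $\pi(\sigma^Ia)$, and the $y_2$-component of $\pi(\tau^Ia)$. The resulting word lies in the box. It has positive cells on $I$ and negative cells elsewhere.

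So every circuit is realizable. Lemma 7 gives (3) for all $P\ll Q$, and the proof of Theorem 1 gives (2). ∎

**Proof of (3) for binary sources.** Trades are now the affine dependencies among the vertices of $\{0,1\}^3$, so a circuit has four or five cells. There are twelve rectangles: six faces and six diagonal ones. Of the 56 five-point sets, 48 contain a rectangle. The other eight are the images, under symmetries of the cube, of the support of
$$[100]+[010]+[001]-[111]-2[000]. \tag{10}$$

A rectangle has $\ell=2$. In a power of the two-element group, any two distinct vectors form a corner. The preceding argument therefore shows that rectangles are realizable.

For (10), map $a\in\mathbb F_3$ to $(\mathbf 1[a=0],\mathbf 1[a=0],\mathbf 1[a=0])$. A uniform $a$ gives the law $\Delta^-/3$, so the preimage of a large box has density $e^{-o(m)}$. A subset of $\mathbb F_3^m$ with no nontrivial line has size $O(2.756^m)$ [13]. Hence the preimage contains $a$, $a+d$, $a+2d$, where $d$ has at least $\kappa_0m$ nonzero entries. The box then contains the word with cells
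$$\big(\mathbf 1[a_i=0],\ \mathbf 1[a_i+d_i=0],\ \mathbf 1[a_i+2d_i=0]\big).$$
Such a cell is $000$ or $111$ if $d_i=0$, and has weight one otherwise. So (10) is realizable.

For the negative of (10), map $a$ to $(\mathbf 1[a=0],\mathbf 1[a=1],\mathbf 1[a=2])$. The same argument gives the cells
$$\big(\mathbf 1[a_i=0],\ \mathbf 1[a_i+d_i=1],\ \mathbf 1[a_i+2d_i=2]\big).$$
These are $000$ or $111$ if $d_i=1$, and have weight one otherwise. Replacing $d$ by $-d$ preserves the line, so we may assume that at least $\kappa_0m/2$ entries of $d$ equal $1$. All circuits are therefore realizable, and Lemma 7 applies. ∎

## Appendix D. Converse to Theorem 3

We use two published results.

**Hitting** [6, Theorem 3.3]. Suppose that all terminals are connected under a law, and let $\mu>0$. There are $d,\gamma,c>0$ such that the following holds in every dimension. If three $[0,1]$-valued single-terminal functions have means at least $\mu$, and all their Fourier coefficients of degrees $1,\dots,d$ have modulus at most $\gamma$, then $\mathbb Ef_0f_1f_2\ge c$. The statement in [6] uses a common alphabet and prescribed means. Splitting letters at random and scaling the functions gives this form.

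**Dual Ramsey theorem** [15]. Given $k\le N'$ and a number of colors, every sufficiently large $N$ has the following property. For each coloring of the $k$-block partitions of $[N]$, there is an $N'$-block partition all of whose $k$-block coarsenings have the same color.

Suppose that a scheme achieves $\theta_2>E(P\|\bar P)$. Give the three observations the *colors*
$$\phi_1(x^n),\qquad\phi_2(\cdot,y_1^n),\qquad\psi_2(\cdot,\cdot,y_2^n).$$
There are at most $r$ colors per terminal, with $r$ independent of $n$, and the colors determine the decision. Choose $d,\gamma,c$ that serve both $P$ and $P^*$, with $\mu=1/(2r)$. Put $\delta=\min\{\gamma/2,1/(2r)\}$, and let $p$ be the least probability of a letter under $P$.

*Step 1: stabilizing one color.* Call a $[0,1]$-valued function *$D$-stable* if fixing at most $D$ positions changes its mean by at most $\delta$. If it is not $D$-stable, some such fixing raises its mean by at least $\delta p^D$. We can therefore make it $D$-stable, without lowering its mean, by fixing at most $s(D)=\lceil D/(\delta p^D)\rceil$ positions. This density increment is also used in [6].

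*Step 2: stabilizing many restrictions together.* Fix a large $N$. Enumerate as $t=1,\dots,m$ the pairs $(j,u)$, where $j$ is a terminal and $u$ is a sequence of length $N$ containing every letter of that terminal. Define backwards
$$D_t=d+\sum_{t'>t}s(D_{t'}).$$

We build a partial labeling $w$ of $[n]$ by elements of $[N]$. For each pair $(j,u)$, it prescribes the letter $u_{w(i)}$ at every labeled position $i$. At stage $t$, choose a color $C_j(u)$ that has probability at least $1/r$ under the current prescription for $(j,u)$. Make its indicator $D_t$-stable by labeling at most $s(D_t)$ new positions. This is possible because $u$ contains every letter.

The total number of labeled positions is bounded independently of $n$. After the last stage, each chosen indicator has mean at least $1/r-\delta$. Fixing at most $d$ further positions changes this mean by at most $2\delta$. Its Fourier coefficients of degrees $1,\dots,d$ therefore have modulus at most $\gamma$. These statements involve only the marginals, which $P$ and $P^*$ share.

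*Step 3: an error-free rule of length $N$.* Let $(u^{(0)},u^{(1)},u^{(2)})$ be a full word of length $N$ over $\operatorname{supp}P$. By the hitting theorem, the colors $C_j(u^{(j)})$ occur together with $P^{\otimes n}$-probability bounded away from zero. Since $\alpha_{2,n}\to0$, they yield the decision $0$ for large $n$.

Now let the full word lie over $\operatorname{supp}\bar P$. Fill the unlabeled positions according to $P^*$. The three colors occur together with probability at least $c$. By Stein's change of measure, their $\bar P^{\otimes n}$-probability is at least $e^{-nD(P^*\|\bar P)-o(n)}$. Since $\theta_2>D(P^*\|\bar P)$, they yield the decision $1$ for large $n$. Fix one $n$ that works for all these words.

*Step 4: passing to first occurrences.* A sequence containing all $k$ letters of an alphabet is determined by a $k$-block partition of $[N]$ and the order of first appearance. For terminal $j$, color each partition by the list of values $C_j(u)$ over all such orders.

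For $N$ large enough, three applications of the dual Ramsey theorem give a partition into $|\mathcal Z|$ blocks on whose coarsenings each terminal's list is constant. Number the blocks by their least elements. Expanding a word of length $|\mathcal Z|$ along these blocks preserves its set of cells and its three orderings. The colors of the expanded sequences depend only on those orderings. By Step 3, they define a separating first-occurrence rule with alphabet sizes $\mathsf W_1,\mathsf W_2$. ∎
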